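# Pooled Hierarchical Variational Inference: A Near-Optimal Bound at Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical distributions make expressive approximate posteriors, but their density must be estimated with auxiliary samples. The doubly importance weighted bound (DIWHVI) of Sobolev and Vetrov spends $k$ samples on each of $M$ particles, so it costs $Mk$. We show that this product can be replaced by a sum, and that little more can be gained. We introduce an evidence lower bound in which all particles share one pool of $K$ auxiliary draws. On every model it comes within $\varepsilon$ nats of DIWHVI using $M+2k/\varepsilon$ draws. On every model it also comes within $2.1$ nats of the bound given by any unbiased black-box estimator with the same budget, however adaptive. Neither result depends on the dimension or assumes any moments of the weights. We then derive the best achievable variational gap in high dimension at every budget, and the exact exponent of the sample size needed to close it.

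## 1 Introduction

Variational inference and importance sampling both need the density of the proposal. For a hierarchical proposal $q(z)=\int q(z,\psi)\,d\psi$ this density is intractable. The usual remedy is an approximate inverse model $\tau(\psi\mid z)$ (Agakov and Barber, 2004; Ranganath et al., 2016). The resulting bound has two errors: $q(z)$ differs from the posterior, and $\tau$ differs from $q(\psi\mid z)$.

More samples reduce both. Burda et al. (2016) reduce the first with $M$ draws from $q$. Sobolev and Vetrov (2019), extending Yin and Zhou (2018), reduce the second with draws from $\tau$. Their DIWHVI bound does both, at the product of the two costs. They observe that auxiliary samples cannot be reused across particles, because $\tau$ depends on $z$. They leave for future work an inverse model conditioned symmetrically on all particles.

In this paper we answer the question behind that problem: given $M$ draws from $q$ and $K$ draws from $\tau$ in total, how tight can a bound be? Up to a small universal constant, the answer is the $M$-sample bound for the best inverse model $r\le(K+1)\tau$. A simple algorithm attains this value without knowing $r$, and no black-box method can substantially exceed it. The algorithm repeatedly picks a particle by weight and redraws its auxiliary variable, then takes a harmonic mean.

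## 2 Background

Fix an observation $x$ and omit it from the notation. Write $\gamma(z)=p(x,z)$, $Z=p(x)$ and $\pi=\gamma/Z$. A *model* is a triple $(\gamma,q,\tau)$ whose weight
$$
w(z,\psi)=\frac{\gamma(z)\tau(\psi\mid z)}{q(z,\psi)}
$$
is positive and finite. We use density notation, but allow any measures on standard Borel spaces with $\gamma\tau=w\,q$. We put $\ell=1/w$.

For an inverse model $r(\psi\mid z)$ and i.i.d. $(z_m,\psi_m)\sim q$, the importance weighted bound is
$$
\mathcal I_M(r)=\mathbb E\log\frac1M\sum_{m=1}^M\frac{\gamma(z_m)\,r(\psi_m\mid z_m)}{q(z_m,\psi_m)}\le\log Z .
$$
The hierarchical variational model (HVM) bound is $\mathcal I_1(\tau)$. The exact inverse $r=q(\psi\mid z)$ gives the *ideal bound* $\mathcal I_M^\circ$, which uses the intractable weights $\gamma(z)/q(z)$.

DIWHVI draws $M$ independent *rows*. Row $m$ consists of $(z_m,\psi_{m,0})\sim q$ and independent $\psi_{m,1},\dots,\psi_{m,k-1}\sim\tau(\cdot\mid z_m)$. With $\ell_{m,i}=\ell(z_m,\psi_{m,i})$, the bound is
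$$
\mathcal D_{M,k}=\mathbb E\log\bar W,\qquad \bar W=\frac1M\sum_{m=1}^M W_m,\qquad W_m=\frac{k}{\sum_{i=0}^{k-1}\ell_{m,i}} .
$$
It takes $Mk$ draws. Our $k$ is $K+1$ in the notation of Sobolev and Vetrov, and $M=1$ gives their IWHVI bound.

### 2.1 DIWHVI Insights

We first identify what these draws achieve. For real $k\ge1$, define the *clipped bound*
$$
\mathcal C_{M,k}=\sup\{\mathcal I_M(r): r\le k\tau\}.
$$

**Theorem 1 (DIWHVI is the clipped bound within one bit).** For $k>1$ the supremum is attained by $r^\star=\min\{k\tau(\psi\mid z),\,\beta(z)q(\psi\mid z)\}$, where $\beta(z)$ normalizes $r^\star$. For every integer $k\ge1$,
$$
\mathcal D_{M,k}\le\mathcal C_{M,k}\le\mathcal D_{M,k}+\log2 .
$$

All proofs are in Appendix A.

So DIWHVI in effect improves $\tau$ by a density ratio of $k$. It pays for this once per particle, although an improvement matters only in proportion to the particle's share of the total weight. These shares sum to one, which suggests paying once in total. The difficulty is that the shares are unknown, and allocating samples by their estimates can destroy the bound guarantee.

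## 3 Pooled Hierarchical Variational Inference

A *state* is a list $X=((z_m,\psi_m))_{m\le M}$ of particles, with mean weight $\bar w(X)=\frac1M\sum_m w(z_m,\psi_m)$. A *refresh* picks $m$ with probability proportional to $w(z_m,\psi_m)$ and replaces $\psi_m$ by a draw from $\tau(\cdot\mid z_m)$.

**Pooled Hierarchical Variational Inference** (PHVI) proceeds as follows.

1. Draw $J$ uniformly from $\{0,\dots,K\}$, and draw $X_J\sim q^{\otimes M}$.
2. Obtain $X_{J+1},\dots,X_K$ from $X_J$ by successive refreshes.
3. Return to $X_J$ and obtain $X_{J-1},\dots,X_0$ in the same way, independently.
4. Output the harmonic mean $\hat Z$, which defines the bound:
$$
\hat Z=\frac{K+1}{\sum_{j=0}^K1/\bar w(X_j)},\qquad \mathcal L_{M,K}=\mathbb E\log\hat Z .
$$

This takes exactly $M+K$ draws and weight evaluations. With a sum tree, the remaining arithmetic is $O(M+K\log M)$. Appendix B lists earlier bounds that are special cases.

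**Theorem 2 (PHVI evidence lower bound).** For every model, $M\ge1$ and $K\ge0$:

1. $\mathbb E\hat Z=Z$.
2. $\mathcal I_M(\tau)\le\mathcal L_{M,K}\le\mathcal I_M^\circ\le\log Z$.
3. Pick a particle of $X_0$ in proportion to its weight, and let $\hat\pi$ be the law of its $z$. Then $D_{KL}(\hat\pi\,\|\,\pi)$ and $\frac12(\mathbb E|\hat Z/Z-1|)^2$ are both at most $\log Z-\mathcal L_{M,K}$.
4. If the HVM bound is finite, then $\lim_{K\to\infty}\mathcal L_{M,K}=\mathcal I_M^\circ$.

### 3.1 One Pool Serves All Particles

**Theorem 3 (Additive cost).** For every model, $M\ge1$, $K\ge0$ and real $k\ge1$,
$$
\mathcal L_{M,K}\ge\mathcal C_{M,k}-\log\frac{K+2k}{K+1}.
$$
In particular, for integer $k$,
$$
\mathcal L_{M,K}\ge\mathcal D_{M,k}-\frac{2k}{K+1}.
$$

The loss does not depend on $M$. The theorem holds even if $K\ll M$, when most particles are never refreshed.

Sobolev and Vetrov evaluate their models with $M=5000$ and $k=101$, which takes 505,000 draws per observation. PHVI with $M=K=5000$ takes 10,000 draws. Its bound is at most $0.04$ nats lower, whatever the model.

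### 3.2 No Black-Box Bound Is Much Tighter

An *$(M,K)$-procedure* makes at most $M$ draws $(z,\psi)\sim q$ and at most $K$ draws $\psi\sim\tau(\cdot\mid z)$. It makes each draw of the second kind at a previously drawn $z$ of its choice. It sees the weight of every draw, and may adapt, randomize and compute without limit. The results also hold if it sees the three values $\gamma(z)$, $q(z,\psi)$ and $\tau(\psi\mid z)$ separately.

We consider two standard ways for such a procedure to give a bound.

- A *Monte Carlo objective* (Maddison et al., 2017) is $\mathbb E\log\tilde Z$, where the output $\tilde Z\ge0$ is unbiased for $Z$ on every model.
- A *stochastic lower bound* (Grosse et al., 2015) is an output $F$ with $\mathbb P(F>\log Z+u)\le e^{-u}$ for all $u>0$, on every model.

The second class includes the logarithms of all nonnegative unbiased estimators, and allows biased ones too.

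**Theorem 4 (Converse).** On every model, every $(M,K)$-procedure satisfies the following.

1. If it gives a Monte Carlo objective, then for every integer $k\ge K+1$ (with $0/0=0$),
$$
\mathbb E\log\tilde Z\le\mathcal C_{M,k}+\frac K{k-1}.
$$
2. If it gives a stochastic lower bound, then $\mathbb EF\le\mathcal C_{M,K+1}+3.5$.

Theorems 3 and 4 combine into our main result.

**Corollary 5 (Near-optimality on every model).** For every model and all $(M,K)$-procedures as above,
$$
\mathcal L_{M,K}\ge\mathbb E\log\tilde Z-2.1,\qquad \mathcal L_{M,K}\ge\mathbb EF-4.6 .
$$
Moreover, for all integers $K,n\ge1$,
$$
\mathcal L_{M,n^2K}\ge\mathbb E\log\tilde Z-4/n .
$$

*Proof.* For the first two claims take $k=K+1$, so that the loss in Theorem 3 is below $\log3<1.1$. For the last take $k=nK+1$. The two losses are then at most $1/n$ and $(2nK+1)/(n^2K+1)\le3/n$. ∎

The competitor may be designed with full knowledge of the model on which it is compared. It only has to remain valid on other models.

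## 4 Multisample Complexity

### 4.1 The Optimal Gap in High Dimension

For a distribution $g(z,\psi)$ with $z$-marginal $g_z$, define
$$
\Delta_g(c)=\max\{D_{KL}(g_z\|\pi),\ D_{KL}(g\|\pi\tau)-c\},\qquad
\Delta(b,c)=\inf_{g:\,D_{KL}(g\|q)\le b}\Delta_g(c).
$$

**Theorem 6 (Gap and sample size).** Take the $d$-fold product of a model with finite HVM bound, and call its evidence $Z_d$. Let $M=\lfloor e^{bd}\rfloor$ and $K+1=\lfloor e^{cd}\rfloor$, where $b>0$ and $c\ge0$.

1. Every stochastic lower bound from an $(M,K)$-procedure has $\log Z_d-\mathbb EF\ge d\,\Delta(b,c)-3.5$.
2. The gaps $\log Z_d-\mathcal L_{M,K}$ and $\log Z_d-\mathcal D_{M,K+1}$ both equal $d\,\Delta(b,c)+o(d)$.
3. $\Delta(b,c)=0$ if and only if some inverse model $r$ satisfies
$$
D_{KL}(\pi r\|q)\le b\quad\text{and}\quad D_{KL}(\pi r\|\pi\tau)\le c .
$$
4. If some $r$ satisfies both inequalities strictly, then $\log Z_d-\mathcal L_{M,K}\to0$ and $\mathbb E|\hat Z/Z_d-1|\to0$.

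Hence $e^{(C+o(1))d}$ draws are necessary and sufficient to close the gap, where
$$
C=\inf_r\max\{D_{KL}(\pi r\|q),\ D_{KL}(\pi r\|\pi\tau)\}. \tag{1}
$$
DIWHVI needs the sum of these divergences in place of their maximum.

With a tractable density the exponent would be $D_{KL}(\pi\|q_z)$ (Chatterjee and Diaconis, 2018). Taking $r=q(\psi\mid z)$ shows that $C$ equals this exponent whenever
$$
\mathbb E_{z\sim\pi}\,D_{KL}\big(q(\psi\mid z)\,\|\,\tau(\psi\mid z)\big)\le D_{KL}(\pi\|q_z).
$$
In this regime, intractability adds nothing to the exponent.

### 4.2 Exact DIWHVI Gradients at Nearly Additive Cost

PHVI makes discrete choices, so its gradient has score-function terms. For reparametrized training, DIWHVI itself can be evaluated without drawing most of its samples.

Let $S_{m,j}=\sum_{i<j}\ell_{m,i}$, and let $E_1,\dots,E_M$ be independent standard exponentials. Draw the first entry of every row and set $j_m=1$. Repeatedly select the row with the smallest $E_mS_{m,j_m}$. If $j_m<k$, draw its next entry and increase $j_m$. Otherwise stop, and return $I=m$ and $\Theta=E_mS_{m,k}$.

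**Theorem 7 (Lazy DIWHVI).** On every model, the expected number of draws is at most $M+k(1+\log M)$. Conditionally on the full rows, including the entries never drawn,
$$
\mathbb E\Big[\log\frac{k}{M\Theta}-\gamma_{\mathrm E}\Big]=\log\bar W,\qquad \mathbb E[\nabla\log W_I]=\nabla\log\bar W .
$$
Here $\gamma_{\mathrm E}$ is Euler's constant, and $\nabla$ is the pathwise gradient whenever it exists.

The objective and its expected gradient are unchanged. The price is extra variance, equal to $\pi^2/6$ for the value.

## 5 Related Work

The semi-implicit bounds (Yin and Zhou, 2018; Molchanov et al., 2019) use $\tau=q(\psi)$. They can therefore share auxiliary samples, though they still evaluate about $Mk$ densities. Lew et al. (2022) extend IWHVI to recursively nested inverse models and give identities for the variance and the gap. There too, each particle has its own density estimate. Brekelmans et al. (2022) study the logarithmic limits of importance weighted bounds. We know of no earlier additive-cost guarantee or matching converse for a general $\tau$.

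For tractable proposals, Chatterjee and Diaconis (2018) found the sample size of importance sampling. Block and Shetty (2026) gave matching upper and lower bounds for estimating the normalizing constant. Our results add the second resource $\tau$, hold model by model, and also cover budgets too small for accurate estimation.

Bridge sampling (Bennett, 1976; Meng and Wong, 1996) also uses draws from two directions, but it needs samples from the target. These can be approximated by chains started from proposal draws, as in Qian (2026). PHVI needs no target samples and is unbiased at every budget.

Several of our ingredients are known.

- Placing a starting point uniformly in a two-sided path goes back to Besag and Clifford (1989) and Neal (1994). Importance weights built from whole trajectories appear in Rotskoff and Vanden-Eijnden (2019), Thin et al. (2021) and Andrieu et al. (2024). Theorem 2(1) is an instance of this idea.
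- Clipped densities arise in approximate rejection sampling (Flamich and Wells, 2024).
- Writing a gap as an extended-space divergence follows Domke and Sheldon (2018).
- Section 4.2 combines the Gumbel-max trick with pruning, as A* sampling does (Maddison et al., 2014). Adaptive inner sample sizes are also used in nested simulation (Giles and Haji-Ali, 2019).

## 6 Toy Example

For $A\ge0$ and $D>0$, let
$$
q(z)=\mathcal N(0,1),\quad \pi=\mathcal N(\sqrt{2A},1),\quad q(\psi\mid z)=\mathcal N(z,1),\quad \tau(\psi\mid z)=\mathcal N(z+\sqrt{2D},1).
$$
The errors of the proposal and of the inverse model are $A$ and $D$ nats per coordinate.

Suppose $\psi-z$ has mean $u\sqrt{2D}$ under $\pi r$. The divergence from a Gaussian with identity covariance is at least half the squared distance between the means. In the coordinates $(z,\psi-z)$, the two divergences in (1) are therefore at least $A+u^2D$ and $(1-u)^2D$. Equality holds for $r=\mathcal N(z+u\sqrt{2D},1)$.

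Optimizing over $u$ in Theorem 6 gives the exponent of the number of draws needed for a gap of $o(d)$.

| Method | Exponent | $A=0$ | $A=D$ |
|---|---|---|---|
| Importance weighted HVM | $A+D$ | $D$ | $2D$ |
| DIWHVI, best $M$ and $k$ | $A+D/2$ | $D/2$ | $3D/2$ |
| **PHVI (optimal)** | $A$ if $D\le A$, otherwise $(A+D)^2/(4D)$ | $D/4$ | $D$ |
| Tractable $q(z)$ | $A$ | $0$ | $D$ |

When $A=0$, PHVI needs about the square root of the sample size of DIWHVI, and the fourth root of that of importance sampling on $(z,\psi)$.

## 7 Conclusion

We showed that $K$ auxiliary draws in total are worth a density ratio of about $K$ in the inverse model, for all particles at once. PHVI attains this value on every model, and no valid black-box procedure exceeds it by more than a constant.

The converse does not cover methods that use further structure, such as gradients, dependent draws, or evaluating one particle's $z$ against another's $\psi$. The refreshes of PHVI are sequential, so savings in draws need not translate into equal savings in parallel running time. We have not run experiments.

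## A Proofs

A bar denotes an average, and $\mathbb E_\tau$ averages over $\tau(\cdot\mid z)$ at fixed $z$. All bounds take values in $[-\infty,\infty)$. Since $q=\ell\gamma\tau$, a row of length $k$ has law
$$
\gamma(dz)\,\ell(z,\psi_0)\prod_{i=0}^{k-1}\tau(d\psi_i\mid z). \tag{2}
$$
So, given $z$ and the entries up to permutation or up to rotation, each entry is the first with probability proportional to its $\ell$.

We write $U\preceq U'$ if $\mathbb Ef(U)\le\mathbb Ef(U')$ for all convex $f$. For nonnegative variables with equal finite means, this holds if and only if $\mathbb E\min(U,\sigma)\ge\mathbb E\min(U',\sigma)$ for all $\sigma>0$. The order is preserved by independent sums (Shaked and Shanthikumar, 2007, §3.A). Hence $U\preceq U'$ implies $\mathbb E\log\bar U\ge\mathbb E\log\bar U'$ for averages of $M$ independent copies.

### Proof of Theorem 1

For $k>1$, the map $\lambda\mapsto\mathbb E_\tau\min(k,\lambda\ell)$ increases continuously from $0$ to $k$. Choose $\lambda(z)$ so that it equals $1$. For $k=1$ take $\lambda=\infty$. Put $h=\min(k,\lambda\ell)$ and $r^\star=h\tau$. The importance weight for $r^\star$ is
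$$
Y=hw=\min\{kw,\lambda(z)\}.
$$
Using $q=\ell\gamma\tau$, we get
$$
\mathbb E_q\min(Y,\sigma)=\int\gamma(dz)\,\mathbb E_\tau\min\{k,\min(\lambda,\sigma)\ell\}=\Phi_k(\sigma),
$$
where
$$
\Phi_k(\sigma)=\int\gamma(dz)\min\{1,\ \mathbb E_\tau\min(k,\sigma\ell)\}. \tag{3}
$$

Any other feasible $r=h'\tau$ has $h'\le k$ and $\mathbb E_\tau h'=1$. Therefore
$$
\mathbb E_q\min(h'w,\sigma)=\int\gamma(dz)\,\mathbb E_\tau\min(h',\sigma\ell)\le\Phi_k(\sigma).
$$
For integer $k$, symmetrize (2) and use the subadditivity of $\min(1,\cdot)$:
$$
\mathbb E\min(W,\sigma)=\int\gamma(dz)\,\mathbb E_{\tau^{\otimes k}}\min(1,\sigma\bar\ell)\le\Phi_k(\sigma).
$$
All these weights have mean $Z$, so $Y\preceq h'w$ and $Y\preceq W$. It follows that $\mathcal C_{M,k}=\mathbb E\log\bar Y\ge\mathcal D_{M,k}$.

For the upper bound, compute $Y_m$ from the first entry of row $m$. Given $z_m$ and the unordered row, its mean is $\sum_ih_{m,i}/\sum_i\ell_{m,i}=\bar h_mW_m$. With $p_m=W_m/\sum_lW_l$, Jensen's inequality applied twice gives
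$$
\mathcal C_{M,k}\le\mathcal D_{M,k}+\log\mathbb E\sum_mp_m\bar h_m .
$$
Fix $i\ge1$ and condition on everything except $\psi_{m,i}$. Then $p_m$ is nonincreasing in $\ell_{m,i}$, while $h_{m,i}$ is nondecreasing in $\ell_{m,i}$ and has mean $1$. Hence $\mathbb E[p_mh_{m,i}]\le\mathbb Ep_m$. Also $h_{m,0}\le k$. Summing gives $\mathbb E\sum_mp_m\bar h_m\le(2k-1)/k<2$. ∎

### Proof of Theorem 2

Let $Q=q^{\otimes M}$ and $\Pi=\bar wQ/Z$, and let $R$ be the refresh kernel. Under $\Pi$, refreshing particle $m$ from $\psi_m$ to $\psi_m'$ has joint density
$$
\frac1{MZ}\,\gamma(z_m)\,\tau(\psi_m\mid z_m)\,\tau(\psi_m'\mid z_m)\prod_{l\ne m}q(z_l,\psi_l).
$$
This is symmetric in $\psi_m$ and $\psi_m'$, so $R$ is $\Pi$-reversible.

Let $\Pi_K$ be the law of $K+1$ consecutive states of the stationary chain. By reversibility, drawing $X_j\sim\Pi$ and running $R$ in both directions gives $\Pi_K$ for every $j$. The algorithm instead starts from $Q=(Z/\bar w)\Pi$. Thus
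$$
\mathbb P(J=j,\ dX_{0:K})=\frac{Z}{(K+1)\,\bar w(X_j)}\,\Pi_K(dX_{0:K}).
$$
Summing over $j$ gives
$$
\mathbb P(dX_{0:K})=\frac Z{\hat Z}\,\Pi_K(dX_{0:K}),\qquad
\mathbb P(J=j\mid X_{0:K})=\frac{\hat Z}{(K+1)\,\bar w(X_j)}. \tag{4}
$$

1. The first identity in (4) gives $\mathbb E\hat Z=Z$.

2. The second gives $\hat Z=\mathbb E[\bar w(X_J)\mid X_{0:K}]$. The $z_m$ never change, so $\mathbb E[\hat Z\mid z_{1:M}]=\frac1M\sum_m\gamma(z_m)/q(z_m)$. Jensen's inequality gives the claim.

3. By (4), the gap equals the KL divergence of the path law from $\Pi_K$. Under $\Pi_K$ the selected $z$ has law $\pi$. Apply the data processing inequality and Pinsker's inequality.

4. We use Theorem 3, whose proof needs only (4) and reversibility. It gives $\liminf_K\mathcal L_{M,K}\ge\mathcal C_{M,k}$ for every $k$. Put $w^\circ=\gamma(z)/q(z)$. Since $1\le\lambda\,\mathbb E_\tau\ell=\lambda/w^\circ$, we have $Y\ge\min(kw,w^\circ)$, and the right side increases to $w^\circ$ as $k\to\infty$. A finite HVM bound makes $\log w$ integrable. Then $\log w^\circ$ is integrable too, since $w^\circ=\mathbb E[w\mid z]$. Monotone convergence gives $\sup_k\mathcal C_{M,k}\ge\mathcal I_M^\circ$. ∎

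### Proof of Theorem 3

Let $r=h\tau$, with $0\le h\le k$ and $\mathbb E_\tau h=1$. For a state $X$, define
$$
\bar Y(X)=\frac1M\sum_m(hw)(z_m,\psi_m),\qquad \varphi(X)=\frac{\bar Y(X)}{\bar w(X)}\in[0,k].
$$
By (4),
$$
\mathbb E[\bar Y(X_J)\mid X_{0:K}]=\hat Z\cdot\frac1{K+1}\sum_{j=0}^K\varphi(X_j).
$$
Since $X_J\sim Q$, Jensen's inequality applied twice yields
$$
\mathcal I_M(r)\le\mathcal L_{M,K}+\log\frac{\mathbb E\sum_{j=0}^K\varphi(X_j)}{K+1}.
$$
Given $J$, the two arms of the path are refresh chains started from $Q$, with $J$ and $K-J$ steps. By Lemma A.1 the numerator is at most $(J+k)+(K-J+k)=K+2k$. Take the supremum over $r$. The comparison with DIWHVI follows from Theorem 1. ∎

**Lemma A.1.** For a refresh chain $X_0,X_1,\dots$ started from $Q$, and every $j\ge0$,
$$
\mathbb E\sum_{i=0}^j\varphi(X_i)\le j+k .
$$

*Proof.* Let $\mathbb E_1$ refer to the chain started with particle 1 drawn from $\pi\tau$ and the others drawn independently from $q$. Let $h_1$ be the initial value of $h$ at particle 1. By reversibility,
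$$
\mathbb E\varphi(X_i)=Z\int\frac1{\bar w}\,R^i\varphi\;d\Pi=Z\int\varphi\;R^i\Big(\frac1{\bar w}\Big)d\Pi=Z\,\mathbb E_1\frac{h_1}{\bar w(X_i)}. \tag{5}
$$
The last step uses $\varphi\,\Pi=\frac1{MZ}\sum_m(hw)(z_m,\psi_m)\,Q$ and the symmetry among particles.

Now run the chain in continuous time. Each particle independently keeps its auxiliary variable for an exponential time of rate $w(z_m,\psi_m)/M$, redraws it from $\tau$, and repeats. By memorylessness, the successive states form the refresh chain. Given these states, the time spent in $X_i$ has mean $1/\bar w(X_i)$.

Let $T_j$ be the time of the $j$-th redraw overall, with $T_0=0$. Summing (5), first as it stands and then with $h\equiv1$, gives
$$
\mathbb E\sum_{i=0}^j\varphi(X_i)=Z\,\mathbb E_1[h_1T_{j+1}],\qquad Z\,\mathbb E_1T_j=j. \tag{6}
$$

Delete the first holding period of particle 1, and shift the rest of its history back to time $0$. Leave the other particles unchanged. Let $T_j'$ be the redraw times of this modified system. It has three properties.

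- It has the same law under $\mathbb E_1$, because the successive auxiliary variables of particle 1 are i.i.d. from $\tau(\cdot\mid z_1)$, including the first.
- Given $z_1$, it is independent of the deleted variable. As $\mathbb E_\tau h=1$, this gives $\mathbb E_1[h_1T_j']=\mathbb E_1T_j'$.
- $T_j'\le T_{j+1}$, because one redraw was removed and no other was delayed.

Using $h_1\le k$ and (6), we conclude that
$$
Z\,\mathbb E_1[h_1T_{j+1}]\le Z\,\mathbb E_1[h_1T_j']+kZ\,\mathbb E_1[T_{j+1}-T_j']=j+k.\qquad∎
$$

### Proof of Theorem 4

We compare the given model with other models on which the procedure must also be valid. Fix an integer $k\ge K+1$ and draw $M$ rows of length $k$. Run the procedure on them: its $m$-th draw from $q$ reads the first entry of row $m$, and its draws from $\tau(\cdot\mid z_m)$ read the following entries. No row runs out.

*Step 1: summarize each row.* Let $\psi^*$ be the entry with the largest $\ell$, and put $y=(z,\psi^*)$. Apply Lemma A.2 with $\nu=\tau(\cdot\mid z)$, $f=\ell$ and $n=k$. Call the resulting measure $\tau^y$, and put $V(y)=1/\tau^y(\ell)$, where $\tau^y(\ell)=\int\ell\,d\tau^y$.

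By (2) and the lemma, every function $G\ge0$ satisfies
$$
\mathbb EG(y)=\int\gamma(dz)\,\mathbb E_{\tau^{\otimes k}}\big[G(y)\,\tau^y(\ell)\big].
$$
In particular $\mathbb EV=Z$. We also have
$$
\min\{1,\sigma\tau^y(\ell)\}\le\tau^y\big(\min(k,\sigma\ell)\big).
$$
Indeed, if $\sigma\ell(z,\psi^*)\ge k$, the atom at $\psi^*$ makes the right side at least $1$. Otherwise the right side equals $\sigma\tau^y(\ell)$.

Under $\tau^{\otimes k}$ the measure $\tau^y$ averages to $\tau$. Taking $G=\min(V,\sigma)$ therefore gives $\mathbb E\min(V,\sigma)\le\Phi_k(\sigma)$. Hence $Y\preceq V$, and
$$
\mathbb E\log\bar V\le\mathcal C_{M,k},\qquad\text{where }\bar V=\frac1M\sum_mV(y_m). \tag{7}
$$

*Step 2: comparison models.* For a distribution $\xi$ of $y$ with $\xi(V)<\infty$, define a model $\mathcal M(\xi)$ with latent variable $y$:
$$
\gamma'=V\xi,\qquad\tau'(\cdot\mid y)=\tau^y,\qquad q'(dy,d\psi)=\xi(dy)\,V(y)\,\ell(z,\psi)\,\tau^y(d\psi).
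$$
Its weight is still $w(z,\psi)$, its evidence is $\xi(V)$, and the $y$-marginal of $q'$ is $\xi$. Let $P_{y_{1:M}}$ be the law of the procedure's output on this model, given the latent variables $y_{1:M}$. It does not depend on $\xi$.

Return to the original rows and condition on $y_{1:M}$. By (2), each row has the conditional law described in Lemma A.2, multiplied by $V(y)\ell(z,\psi_0)$. So the law of its first $j+1$ entries is at most $(1-1/k)^{-j}$ times their law in the comparison model.

Fix the procedure's internal randomness, a set of outputs, and numbers $j_m$ with $\sum_mj_m\le K$. Consider the event that the procedure makes exactly $j_m$ draws from $\tau$ in each row $m$ and its output lies in the set. This event depends only on the first $j_m+1$ entries of each row. Multiply the bounds over rows, sum over $(j_m)$, and average over the internal randomness. This gives
$$
\operatorname{Law}(\text{output}\mid y_{1:M})\le\kappa\,P_{y_{1:M}},\qquad\kappa=(1-1/k)^{-K}\le e^{K/(k-1)}, \tag{8}
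$$
with $\kappa=1$ when $K=0$.

*Step 3: Monte Carlo objectives.* Let $u(y_{1:M})$ be the mean of $P_{y_{1:M}}$. We follow the argument of Halmos (1946). Unbiasedness on $\mathcal M(\xi)$ with $\xi\propto\sum_m\alpha_m\delta_{y_m}$ gives, for all positive $\alpha$,
$$
\sum_{i_1,\dots,i_M}\alpha_{i_1}\cdots\alpha_{i_M}\,u(y_{i_1},\dots,y_{i_M})=\Big(\sum_m\alpha_mV(y_m)\Big)\Big(\sum_m\alpha_m\Big)^{M-1}.
$$
Comparing the coefficients of $\alpha_1\cdots\alpha_M$ shows that the average of $u$ over permutations of its arguments is $\bar V$. The $y_m$ are i.i.d., so (8) gives $\mathbb E[\tilde Z/\bar V]\le\kappa\,\mathbb E[u/\bar V]=\kappa$. Jensen's inequality and (7) prove claim 1.

*Step 4: stochastic lower bounds.* Take $k=K+1$, so that $\kappa\le e$. Apply Lemma A.2 again, now to $y_{1:M}$ with $f=V$. Call the largest element $y^*$ and the resulting measure $\xi$, and put $Z^*=\xi(V)$.

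Given $y^*$, the law of $y_{1:M}$ is at most $e\,\xi^{\otimes M}$. By (8), the conditional law of $F$ is then at most $e^2$ times its law on $\mathcal M(\xi)$. That model has evidence $Z^*$, so
$$
\mathbb P(F>\log Z^*+u\mid y^*)\le\min(1,e^{2-u}).
$$
Integrating over $u>0$ gives $\mathbb E(F-\log Z^*)_+\le3$. The lemma also gives $\mathbb E\log(Z^*/\bar V)\le\log\frac32<0.5$. Together with (7), this proves claim 2.

*Separate density values.* Each $\mathcal M(\xi)$ can be made to display the original density values. Generate $y$ from $\xi$, and then $\psi$ from $\tau^y$, as functions of two independent uniform variables. Use these as the new latent and auxiliary variables. The target density is then $V(y)$ and the inverse density is $1$.

Append to the latent variable a coordinate uniform on $(0,V(y)/\gamma(z))$. Append to the auxiliary variable a coordinate uniform on $(0,1/\tau(\psi\mid z))$. The three Lebesgue densities at every drawn point are now $\gamma(z)$, $\tau(\psi\mid z)$ and $q(z,\psi)$, and the evidence is unchanged. So the proof also covers procedures that see these values. ∎

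**Lemma A.2 (Conditioning on the largest draw).** Let $x_1,\dots,x_n$ be i.i.d. from $\nu$, ranked by a positive function $f$. Break ties with independent uniform labels, regarded as part of the $x_i$. Let $x^*$ be the largest draw, let $\nu_<$ be $\nu$ conditioned to rank below $x^*$, and put
$$
\nu^*=\tfrac1n\delta_{x^*}+\big(1-\tfrac1n\big)\nu_< .
$$
Conditionally on $x^*$:

1. Each $x_i$ has law $\nu^*$. For $j<n$, the law of $(x_1,\dots,x_{j+1})$ is at most $(1-1/n)^{-j}(\nu^*)^{\otimes(j+1)}$.
2. With $\bar f=\frac1n\sum_if(x_i)$, we have $\mathbb E[\nu^*(f)/\bar f]\le3/2$.

*Proof.* Given $x^*$, its position is uniform and the other draws are i.i.d. from $\nu_<$.

1. The first $j+1$ draws avoid $x^*$ with probability $1-(j+1)/n$. Under the product measure this probability is $(1-1/n)^{j+1}$, which is no smaller. They contain $x^*$ at one specified position, and nowhere else, with probability $1/n$. Under the product measure this probability is $\frac1n(1-1/n)^j$. Comparing the cases proves the claim.

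2. Write $n\bar f/f(x^*)=1+S$, where $S$ is a sum of independent $[0,1]$-valued variables. Let $\mu=\mathbb ES$, so that $n\nu^*(f)/f(x^*)=1+\mu$. The case $\mu=0$ is trivial. By convexity, $\mathbb Ev^S\le e^{-\mu(1-v)}$ for $v\in(0,1)$. Integrating over $v$ gives
$$
\mathbb E\frac1{1+S}\le\frac{1-e^{-\mu}}\mu\le\min\Big\{\frac1\mu,\frac2{2+\mu}\Big\}\le\frac3{2(1+\mu)}.\qquad∎
$$

### Proof of Theorem 6

*Claim 1.* On any model, draw $M$ particles from $q$ and select one in proportion to its clipped weight $Y$, with $k=K+1$. Let $g$ be the law of the selected particle. Then $g\le Mq$, so $D_{KL}(g\|q)\le\log M$.

Compare this with the experiment in which the index is uniform, the selected particle is drawn from $\pi r^\star$, and the others are drawn from $q$. The likelihood ratio of the first experiment to the second is $Z/\bar Y$. By data processing and $r^\star\le k\tau$,
$$
\log Z-\mathcal C_{M,k}\ge D_{KL}(g\|\pi r^\star)\ge\max\{D_{KL}(g_z\|\pi),\ D_{KL}(g\|\pi\tau)-\log k\}.
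$$
On the product model, let $\bar g$ be the average of the $d$ coordinate marginals of $g$. Superadditivity and convexity give $D_{KL}(g\|\nu^{\otimes d})\ge d\,D_{KL}(\bar g\|\nu)$ for every $\nu$, and likewise for the $z$-marginals. Hence
$$
\log Z_d-\mathcal C_{M,K+1}\ge d\,\Delta(b,c). \tag{9}
$$
Theorem 4 now proves claim 1.

*A sufficient condition.* In this step $\gamma,q,\tau,w$ refer to the product model. Suppose that for each $d$ there are numbers $s$, $t\le Z_d$ and $k\ge1$, and a measure $g_d$ of mass $1-o(1)$, such that
$$
g_d\le sq,\qquad t\,g_d\le k\gamma\tau,\qquad t\,(g_d)_z\le\gamma, \tag{10}
$$
and $s/M$ is exponentially small in $d$. We show that
$$
\mathcal C_{M,k}\ge\log t-o(1). \tag{11}
$$

By (3) and (10), $\Phi_k(st)\ge(1-o(1))t$. Fix $\varepsilon\in(0,1)$, and let $B$ be the event
$$
\frac1M\sum_{m\ge2}\min(Y_m,st)<(1-\varepsilon)t .
$$
The left side has mean at least $(1-o(1))t$, and variance at most $st/M$ times its mean. Chebyshev's inequality gives $\mathbb P(B)=O(s/M)$.

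Off $B$ we have $\bar Y\ge(1-\varepsilon)t$. On $B$ we use $\bar Y\ge Y_1/M$, where $Y_1$ is independent of $B$. Since $Y\preceq w$ and the HVM bound is finite,
$$
\mathbb E\log_+(t/Y_1)\le\mathbb E\log_+(Z_d/w)=O(d).
$$
Thus $\mathbb E\log(t/\bar Y)\le-\log(1-\varepsilon)+O(ds/M)$, which proves (11).

*Claim 2.* The lower bounds on the gaps follow from claim 1, (9) and Theorem 1.

For the upper bounds, take a base distribution $g$ with $\Delta_g(c)<\infty$, and $\eta>0$ with $D_{KL}(g\|q)+\eta<b$. Consider the three log-likelihood ratios of $g$ to $q$, of $g$ to $\pi\tau$, and of $g_z$ to $\pi$. Let $g_d$ be $g^{\otimes d}$ restricted to the set where each of them, summed over coordinates, exceeds its mean by at most $\eta d$. Its mass tends to one by the law of large numbers. Conditions (10) hold with
$$
s=e^{d(D_{KL}(g\|q)+\eta)},\qquad t=\tfrac12Z_d\,e^{-d(\Delta_g(c)+\eta)},\qquad k=K+1\ge\tfrac12e^{cd}.
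$$
By (11) and Theorems 1 and 3, both gaps are at most $d(\Delta_g(c)+\eta)+O(1)$. Let $\eta\to0$.

If $D_{KL}(g\|q)=b$, use $(1-\delta)g+\delta q$ instead and let $\delta\to0$. This is valid because the divergences are convex and $D_{KL}(q\|\pi\tau)<\infty$.

*Claim 3.* If such an $r$ exists, take $g=\pi r$. Conversely, suppose $D_{KL}(g_i\|q)\le b$ and $\Delta_{g_i}(c)\to0$. The densities $dg_i/dq$ are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges setwise to some $g$. KL divergence is lower semicontinuous under setwise convergence, by the Donsker–Varadhan formula. So $g_z=\pi$, $D_{KL}(g\|q)\le b$ and $D_{KL}(g\|\pi\tau)\le c$. Take $r=g(\psi\mid z)$.

*Claim 4.* Build $g_d$ and $s$ as in claim 2, from $g=\pi r$ and a small $\eta$. Now (10) holds with $t=Z_d$ and $k=e^{d(D_{KL}(g\|\pi\tau)+\eta)}=o(K)$. Equation (11) and Theorem 3 show that the gap tends to zero. Theorem 2(3) gives the relative error. ∎

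### Proof of Theorem 7

Put $S_m=S_{m,k}$ and $p_m=W_m/\sum_lW_l$. Partial sums only increase, so the algorithm returns $\Theta=\min_mE_mS_m$ and the minimizing index. Given the full rows, $\Theta$ is exponential with rate $\sum_m1/S_m=M\bar W/k$, and $\mathbb P(I=m)=p_m$. Both identities follow.

For the cost, we first show that for $v\in[0,1]$,
$$
\mathbb E\big[\#\{j\ge1:S_{m,j}\le vS_m\}\mid S_m\big]\le kv. \tag{12}
$$
Lay the lengths $\ell_{m,0},\dots,\ell_{m,k-1}$ in order around a circle, and mark a uniform point of the first arc. Given the circle up to rotation, (2) says that the first arc is chosen in proportion to its length. So the mark is uniform on the circle. If $S_{m,j}\le vS_m$, the end of the $j$-th arc lies within distance $vS_m$ after the mark. Each of the $k$ endpoints of the circle does so with probability $v$, which proves (12).

Row $m$ is extended beyond $j$ entries only if $E_mS_{m,j}\le\Theta$. Condition on all $E_l$ and $S_l$. By (12), the expected number of extensions of row $m$ is at most $kv_m$, where $v_m=\Theta/(E_mS_m)\le1$. Comparing independent exponentials gives, for $v<1$,
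$$
\mathbb P(v_m>v\mid S_{1:M})=\frac{p_m}{v+(1-v)p_m}.
$$
This is concave in $p_m$, so its sum over $m$ is largest when every $p_m=1/M$. The expected number of extensions is therefore at most
$$
k\int_0^1\frac{M\,dv}{1+(M-1)v}\le k(1+\log M).\qquad∎
$$

## B Special Cases

- For $M=1$, we have $\hat Z=(K+1)/\sum_{i=0}^K\ell_i$, with one draw from $q$ and $K$ from $\tau$. This is IWHVI. Taking also $\tau=q(\psi)$ gives the semi-implicit bound.
- For $K=0$, PHVI is the importance weighted bound on $(z,\psi)$. Taking also $M=1$ gives the HVM bound.
- For $\tau=q(\psi\mid z)$, refreshes leave the weights unchanged, and PHVI is the ideal bound.
- For a hierarchical prior $p(z,\zeta)$ with inverse model $\rho(\zeta\mid z)$, include $L$ draws $\zeta_{1:L}\sim\rho$ in the latent variable. Replace $p(z)$ in the weight by $\frac1L\sum_lp(z,\zeta_l)/\rho(\zeta_l\mid z)$. Then $\mathcal D_{M,k}$ is the general DIWHVI bound, and Theorem 3 applies with the same $ML$ draws of $\zeta$.
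- For annealed importance sampling (Neal, 2001), let $z$ be the final state, $\psi$ the earlier states, and $\tau$ the reverse chain. If the forward and reverse path laws are equivalent, PHVI is an unbiased estimator built from $M$ forward and $K$ reverse runs, and Theorems 2 and 3 apply.
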